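\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Minimax Wall-Clock Complexity for Zeroth-Order Convex Optimization:\\ A Fourth-Power Law for Oracle Fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study high-precision minimization of a general convex function of $d$ variables from values with adversarial errors, when a value of accuracy $\delta$ costs $\delta^{-\gamma}$. It is known that reaching error $\varepsilon$ with polynomially many queries requires values of accuracy about $\varepsilon/d$. We show that $d^{o(1)}$ such values are enough and that all other queries can be coarser. For $\gamma\ge4$ the minimax wall-clock time is $d^{o(1)}(d/\varepsilon)^\gamma$, so the whole problem costs about as much as one function value. No smoothness or conditioning is assumed. For relative errors we determine the optimal fidelity schedule: up to factors $d^{o(1)}$, a total of $(d\delta)^4$ queries of accuracy $\delta$ is necessary and sufficient, simultaneously for all $1/d\le\delta\le1/\sqrt d$. The minimax time is then $d^{\max\{\gamma,\,2+\gamma/2\}+o(1)}$ for every $\gamma\ge2$, with a phase transition at $\gamma=4$.
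\end{abstract}

\section{Introduction}

When an objective is computed by a simulator, its user chooses how accurately to evaluate it, and accuracy takes time. Suvorikova et al.~\cite{source} model this by charging $c(\delta)=\delta^{-\gamma}$ for a value with error $\delta$. They tune several zeroth-order (ZO) methods to minimize the total charge. For adversarial noise, $\gamma\ge1$, and $L$-smooth $\mu$-strongly convex functions, their best bound is of order $d\,(L/\mu)^{1+\gamma}(d/\varepsilon)^\gamma$ when queries are made sequentially. Bounds for particular methods leave two basic questions open: what is the least time that any method needs, and how should that time be divided among fidelities?

The fixed-fidelity problem is better understood. With nearly exact values, about $d^2$ queries suffice~\cite{lsv}, and there are nearly quadratic lower bounds~\cite{kerger,vempala}. Errors of size $\varepsilon/d$ can be tolerated with polynomially many queries~\cite{belloni,fgv}. Up to logarithms, a cubic dependence on $d$ is enough for this~\cite[Thm.~5]{odg}, and larger errors cannot be tolerated at high precision~\cite{rl}. These methods ask for the critical accuracy in every query. For gradient oracles, multilevel Monte Carlo~\cite{giles,hu} reduces the cost of optimization to that of one accurate gradient when $\gamma>2$~\cite{pj}. The ZO counterpart of that cost is $d$ accurate values, that is, $d\,(d/\varepsilon)^\gamma$.

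\emph{We show that even one accurate gradient is more than is needed. For any $s\ge1$, it suffices to make $d^{o(1)}s^4$ queries with error below $s\varepsilon/d$.}

\textbf{Contributions.}
\begin{itemize}
\item \textbf{Optimization at the price of one value.} Under absolute noise and for $\gamma\ge4$, the minimax time is $d^{o(1)}(d/\varepsilon)^\gamma$ (Thm.~\ref{thm:main}).
\item \textbf{One schedule for all costs.} A single algorithm, which does not know $c$, attains all our upper bounds (Thm.~\ref{thm:upper}). Its main new part learns the shape of a level set with very few accurate queries.
\item \textbf{A matching fourth-power lower bound.} Under adaptive relative noise, this schedule is optimal at every fidelity between $1/d$ and $1/\sqrt d$ (Thm.~\ref{thm:lower}). This gives the minimax time for all polynomially growing costs that are at least as steep as $\delta^{-2}$. It also shows that constant fidelity loses a power of $d$.
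\end{itemize}

Several ingredients come from earlier work. Obozov, Dvinskikh and Gasnikov~\cite{odg} use the Gaussian width of a level set, a penalty and a recursion to control stochastic noise. They learn the required coordinates with a Newton-type method whose query count is cubic in $d$, which we cannot afford at high fidelity. Our rounding relies on theorems of Pisier~\cite{pisier}, E.~Milman~\cite{milman}, and Bizeul and Klartag~\cite{bk}. Our inner solver uses error feedback~\cite{sk} and the last-iterate argument of Shamir and Zhang~\cite{sz}. The lower bound hides a subspace, as Rajaraman and Han~\cite{rh} do for stochastic noise. Its adversary maintains a hypothesis in the manner of Hardt and Rothblum~\cite{hr}.

\textbf{Paper organization.} Sec.~\ref{sec:model} states the model and the results. Sec.~\ref{sec:bodies} sets up the geometric language, and Sec.~\ref{sec:method} builds the method. Sec.~\ref{sec:discussion} lists what remains open. The appendix contains the proofs.

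\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm on matrices, and $\|\cdot\|_\op$ for the operator norm. The unit ball of $\R^d$ is $\Ball$, and $z$ is a standard Gaussian vector. The letter $C$ denotes absolute constants. A factor $d^{o(1)}$ in an equality may be smaller than one.

\section{Minimax wall-clock complexity}
\label{sec:model}

Let $f:\Ball\to[0,1]$ be continuous and convex, with minimum $f^*$. A query is a pair $(x,\delta)\in\Ball\times(0,1]$. We call $\delta$ its fidelity, and say that a query is \emph{finer} when $\delta$ is smaller.

\begin{definition}[Adversarial noise]
The answer $\hat f$ to a query $(x,\delta)$ satisfies
\[
|\hat f-f(x)|\le\delta\quad\text{(absolute noise)},\qquad\text{or}\qquad
|\hat f-f(x)|\le\delta\,(f(x)-f^*)\quad\text{(relative noise)}.
\]
The oracle is \emph{oblivious} if $\hat f$ is a function of $(x,\delta)$. It is \emph{adaptive} if $\hat f$ may also depend on earlier queries.
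\end{definition}

Oblivious absolute noise is the adversarial model of~\cite{source}. Relative noise is a case of the composite model that is proposed there for future work.

\begin{definition}[Minimax time]
For a cost $c:(0,1]\to(0,\infty)$, let $T^{\rm abs}$ and $T^{\rm rel}$ be the infimum of the budgets $T$ with the following property in the respective model. Some randomized algorithm always satisfies $\sum_kc(\delta_k)\le T$ and, for every $f$ and every adaptive oracle, returns $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$.
\end{definition}

\begin{theorem}[Minimax time]
\label{thm:main}
Let $d\to\infty$, with $\gamma$ and $\alpha$ fixed.
\begin{itemize}
\item[(i)] Let $c(\delta)=\delta^{-\gamma}$ and $e^{-d}\le\varepsilon\le d^{-1/2}$. If $\gamma\ge4$, then
\[
T^{\rm abs}=d^{o(1)}\,(d/\varepsilon)^{\gamma}.
\]
The same holds if only oblivious oracles are allowed. If $2\le\gamma<4$, then $T^{\rm abs}\le d^{2+\gamma/2+o(1)}\varepsilon^{-\gamma}$.
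\item[(ii)] Let $\varepsilon\le d^{-3}$ and $\log(1/\varepsilon)=d^{o(1)}$. If $\delta^2c(\delta)$ is nonincreasing and $\delta^\alpha c(\delta)$ is nondecreasing, then
\[
T^{\rm rel}=d^{o(1)}\max_{1/d\le\delta\le1/\sqrt d}(d\delta)^4c(\delta).
\]
For $c(\delta)=\delta^{-\gamma}$ with $\gamma\ge2$, this equals $d^{\max\{\gamma,\,2+\gamma/2\}+o(1)}$, whereas algorithms with one prescribed fidelity need $d^{2+\gamma-o(1)}$.
\end{itemize}
\end{theorem}

Appx.~\ref{app:main} derives this from the next three statements, which do not involve a cost. Put
\[
\sfN(\delta):=\min\{(d\delta)^4,\ d^3\delta^2\},\qquad\delta>0.
\]

\begin{theorem}[Fidelity schedule]
\label{thm:upper}
For $e^{-d}\le\varepsilon\le1/2$, there is an algorithm that finds an $\varepsilon$-minimizer with probability $1-o(1)$ against every adaptive oracle. It runs in $O(\log(1/\varepsilon))$ stages, with scales $\Delta_i\ge\varepsilon$ satisfying $\Delta_{i+1}\le\frac58\Delta_i$. Measure the fidelities of stage $i$ in units of $\Delta_i$ under absolute noise, and in units of $1$ under relative noise. Then they are all at most $1$, and for every $\delta>0$ at most $d^{o(1)}\sfN(\delta)$ of them are at most $\delta$.
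\end{theorem}

\begin{theorem}[The fourth power is necessary]
\label{thm:lower}
Fix $\alpha>0$. Let $d$ be large, $\varepsilon\le d^{-3}$ and $3(\log d)^2/d\le\delta\le d^{-1/2}$. Suppose an algorithm makes at most $d^\alpha$ queries, none finer than $d^{-2}$, and at most $(d\delta)^4/(\log d)^7$ finer than $\delta$. Then for some $1$-Lipschitz $f$ and some adaptive relative oracle, it fails with probability at least $0.9$.
\end{theorem}

The last statement is the obstruction of Risteski and Li~\cite{rl}, in the form that we need.

\begin{proposition}[One critical query is necessary]
\label{prop:rl}
Fix $\alpha>0$, and let $\rho^2=(2\alpha+2)(\log d)/d$ and $\varepsilon\le d^{-1/2}$. In either case below, an algorithm fails with probability $1-o(1)$ for some $1$-Lipschitz $f$ and some oblivious oracle.
\begin{itemize}
\item[(a)] The noise is absolute, no query is finer than $10\varepsilon\rho^2$, and at most $d^\alpha$ are finer than $\varepsilon/\rho$.
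\item[(b)] The noise is relative, no query is finer than $10\rho^2$, and there are at most $d^\alpha$ queries.
\end{itemize}
\end{proposition}

\textbf{Take-away message.} Informally, relative errors of size $s/d$ can conceal $s^2$ directions along which a level set is unexpectedly long. Finding each of them takes $s^2$ finer queries. The resulting bill $s^4(d/s)^\gamma$ is largest at $s=1$ when $\gamma>4$, and at $s=\sqrt d$ when $\gamma<4$.

\section{From function values to convex bodies}
\label{sec:bodies}

The algorithm works with truncated epigraphs of $f$, which are convex bodies in $\R^n$ with $n=d+1$. We fix an integer $J\ge1$, let $n\to\infty$, and set
\[
\lambda:=(\log n)^2,\qquad a:=\exp\big((\log n)^{2/3}\big).
\]
Thus $a=n^{o(1)}$, and $a$ exceeds every fixed power of $\lambda$. A quantity is \emph{negligible} if it decays faster than every power of $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We intersect only polynomially many such events. All asymptotic estimates are uniform in the body and in the oracle.

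Let $K\subset\R^n$ be a convex body with $0$ in its interior, and let $p=\|\cdot\|_K$ be its gauge. Define
\[
\phi:=\max\{p,1\},\qquad D:=\tfrac12(K-K),\qquad h(e):=\max_{v\in D}\ip ev,\qquad \ell(M):=\big(\E h(Mz)^2\big)^{1/2}.
\]
Then $K\subset2D$. The function $\ell$ is a norm on $n\times n$ matrices, and $\ell(MM')\le\ell(M)\|M'\|_\op$.

\begin{definition}[Tests and load]
A \emph{test of fidelity $\delta$} accepts the points of $(1-\delta)K$ and rejects the points outside $(1+\delta)K$. Elsewhere its answer is chosen by an adaptive adversary. A procedure has \emph{load} $w$ if, for every $\delta>0$, it makes at most $w\sfN(\delta)$ tests of fidelity at most $\delta$.
\end{definition}

Loads add when procedures are composed. Making every test finer by a factor $t\ge1$ multiplies the load by at most $t^4$. A procedure is aborted if it is about to exceed its stated load, so load bounds hold surely.

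\begin{definition}[Rounded body]
The body $K$ is \emph{$V$-rounded} if $\E p(z)\le1$ and $\ell(I)\le Vn$. It is \emph{$(V,r)$-rounded} if, in addition, some matrix $Z$ satisfies $\|Z\|^2\le r$ and $\ell(I-Z)\le Vn/a$.
\end{definition}

The algorithm never knows $Z$. If $K$ is $V$-rounded, then $p$ is $3$-Lipschitz by (F1) in Appx.~\ref{app:facts}. Also $\|v\|\le\ell(I)$ on $D$, so $\|x\|\le2Vn$ on $K$.

\section{The method}
\label{sec:method}

Throughout this section, $K$ is $V$-rounded for a known $V$ with $1\le V\le n^{o(1)}$.

\subsection{Gradient estimates from fewer than $n$ accurate values}

An estimate built from a few accurate values has a large Euclidean error. However, most of this error is subgaussian and therefore nearly constant as a linear function on $K$.

\begin{lemma}[Multilevel estimate]
\label{lem:ml}
Let $(u,\zeta)$ be a random pair that we can sample, with $u\in\R^n$. Suppose that either (a) $\zeta$ is standard Gaussian in $\R^n$, or (b) $\zeta=z\omega^\top$ for independent standard Gaussian $z,\omega\in\R^n$. Let $n^{-3}\le\sigma\le\beta\le1$. A procedure of load $n^{o(1)}\sigma^{-2}\max\{n^{-4}\beta^{-2},n^{-3}\}$ returns $\hat g$ such that, w.o.p.,
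\[
\hat g-\E[\min\{\phi(u),a^2\}\,\zeta]=e'+e'',\qquad\|e''\|\le a^3\beta.
\]
In case (a), $h(e')\le a^3\sigma Vn$ and $\|e'\|\le a^3\sigma\sqrt n$. In case (b), $\|e'\|\le a^3\sigma n$.
\end{lemma}

The proof is in Appx.~\ref{app:ml}.

\subsection{A proximal method with delayed corrections}

We use two convex functions of a pair $X=(x,Y)$ with $x\in\R^n$. Each comes with a symmetric convex set $\cD$.
\begin{itemize}
\item \textbf{Chord objective.} Here $Y\in\R^n$, $0\le\kappa\le1$, $\omega$ is a uniform random sign, and
\[
\Phi_0(X)=\E\phi(x+\kappa Y\omega),\qquad\cD=\{X:x\in2D,\ \kappa Y\in2D\}.
\]
\item \textbf{Gaussian objective.} Here $Y\in\R^{n\times n}$, $0\le\kappa\le n^{-1/2}$, $\omega$ is standard Gaussian, and
\[
\Phi_0(X)=\E\phi(x+\kappa Y\omega)+(\|\kappa Y\|_\op/a-1)_+,\qquad\cD=\{X:x\in2D\}.
\]
\end{itemize}
In both cases $\Phi_0\ge1$ and $\Phi_0$ is $5$-Lipschitz. Moreover $X\in\Phi_0(X)\cD$, because $p(x)\le\Phi_0(X)$ and, for chords, $p(x\pm\kappa Y)\le2\Phi_0(X)$.

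Call a vector $e$ \emph{$(s,t)$-small} if $e=e'+e''$ with $\sup_{X\in\cD}\ip{e'}X\le s$ and $\|e''\|\le t$.

\begin{proposition}[Proximal solver]
\label{prop:prox}
Let $1\le\rho\le n^{1+o(1)}$ and $n^{-o(1)}\le\eta\le1$. Let $X^0=(x^0,0)$ with $x^0\in K$, and let $b$ be $(1/4,1/\rho)$-small. A procedure of load $n^{2/J+o(1)}(\rho/n)^2$ returns, w.o.p., an $\eta$-minimizer $X$ of
\[
\Phi_0(X)+\ip b{X-X^0}+\frac{\|X-X^0\|^2}{2\rho^2},
\]
and $\Phi_0(X)=O(1)$.
\end{proposition}

The procedure is $\textsc{Prox}_J(X^0,b)$ from Alg.~\ref{alg:prox}, with
\[
\theta=\eta/\lambda,\qquad q=(\rho/\theta)^{1/J},\qquad\rho_j=\theta q^j,\qquad N=\lceil q^2/\theta\rceil.
\]
It works with the smoothed function $\Phi(X)=\E\Phi_0(x+\theta z,Y)$. For a finitely supported probability measure $\nu$, put $g(\nu)=\int\nabla\Phi\,d\nu$, using a fixed choice of subgradient for the known operator-norm term. Each level takes many short steps with coarser tests. After each step it measures the error of that step more accurately and cancels it during the next one.

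\begin{algorithm}[ht]
\caption{$\textsc{Prox}_j(X_0,b)$}
\label{alg:prox}
\begin{algorithmic}[1]
\State If $j=0$, return $X_0-\rho_0^2b$ and the point mass at $X_0$.
\State $\hat e_0\gets0$.
\For{$k=1,\dots,N$}
\State $b_k\gets b+(X_{k-1}-X_0)/\rho_j^2+\hat e_{k-1}$.
\State $(X_k,\nu_k)\gets\textsc{Prox}_{j-1}(X_{k-1},b_k)$.
\State Use Lem.~\ref{lem:ml} to find $\hat g_k$ such that $\hat g_k-g(\nu_k)$ is $(\theta,\theta/\rho_j)$-small.
\State $\hat e_k\gets\hat g_k+b_k+(X_k-X_{k-1})/\rho_{j-1}^2$.
\EndFor
\State Return $\frac1N\sum_{k=1}^NX_k$ and $\frac1N\sum_{k=1}^N\nu_k$.
\end{algorithmic}
\end{algorithm}

A \emph{chord} is a pair $(x,v)$ with $x\pm v\in K$. The vectors $v$ that occur in chords are exactly the points of $D$. For $\tau>0$, write $\Gamma_z(v):=\ip zv-\|v\|^2/(2\tau)$.

\begin{corollary}
\label{cor:prox}
The following tasks can be done w.o.p.
\begin{itemize}
\item[(a)] Given $b$ with $h(b)\le1/8$, find $x\in K$ with $\ip bx\le\min_K\ip b\cdot+1/32$. The load is $n^{2/J+o(1)}$.
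\item[(b)] Given $z$ with $h(z)\le\lambda Vn$, a point $x^0\in K$, and $\max\{1,\sqrt{8\lambda Vn\tau}\}\le R\le n^{1+o(1)}$, find a chord $(x,v)$ such that $\Gamma_z(v)\ge\Gamma_z(v')-n/10$ for all chords $(x',v')$ with $\|x'-x^0\|\le R$. The load is $n^{2/J+o(1)}(R/n)^2$.
\end{itemize}
\end{corollary}

Appx.~\ref{app:prox} proves both statements.

\subsection{Rounding with few accurate values}

Passing to a lower level set multiplies $V$ by a constant. We must undo this loss at every stage, within the same fidelity schedule.

\begin{proposition}[One round]
\label{prop:round}
Let $K$ be $(V,r)$-rounded, where $a^7\le V\le n^{o(1)}$ and $1/4\le r\le n$ are known. A procedure of load $n^{2/J+o(1)}$ finds, w.o.p., a point $x'\in K/2$ and an invertible matrix $A$ such that $A(K-x')$ is $(\lambda V,r/a)$-rounded.
\end{proposition}

A round computes $n^{o(1)}r$ chords that respond to random linear objectives, and then fits a Gaussian to them inside $K$. Each chord needs only a search radius $n^{1+o(1)}/\sqrt r$. The total load therefore does not depend on $r$.

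\begin{corollary}
\label{cor:round}
If $K$ is $a^7$-rounded, a procedure of load $n^{2/J+o(1)}$ finds, w.o.p., an affine image of $K$ that is $(a^7/4)$-rounded.
\end{corollary}

Appx.~\ref{app:round} contains the proofs. Appx.~\ref{app:upper} proves Thm.~\ref{thm:upper} by alternating Cor.~\ref{cor:prox}(a) and Cor.~\ref{cor:round}.

\section{Discussion and limitations}
\label{sec:discussion}

\textbf{Discussion.} The admissible noise level $\varepsilon/d$ constrains only a subpolynomial number of queries. The others can be arranged in one schedule that does not depend on the cost. Under relative noise, the exponent $\gamma$ determines only which part of this schedule dominates the time.

\textbf{Limitations.} (i) The results determine exponents. The factors $d^{o(1)}$ are large, and we make no claim of practical efficiency. (ii) We do not determine $T^{\rm abs}$ for $\gamma<4$ or $T^{\rm rel}$ for $\gamma<2$. In particular, the formula $(d/\varepsilon)^\gamma$ may remain valid for some $\gamma<4$. (iii) Thm.~\ref{thm:lower} uses an adaptive oracle, and oblivious relative noise may be easier for $\gamma<4$. (iv) As in~\cite{source}, changing the fidelity is free.

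\appendix

\section{Auxiliary results}
\label{app:facts}

We use Gaussian concentration and the Gaussian Poincar\'e inequality. We also use the Sudakov, Hanson--Wright and matrix Bernstein inequalities~\cite{hdp}, and the following facts.

\begin{itemize}
\item[(F1)] Let $\pi$ be a finite, nonnegative, convex, positively homogeneous function. Then $\E\pi(Mz)\le\|M\|_\op\E\pi(z)$, and $\pi$ is $3\E\pi(z)$-Lipschitz. If $\Pr(\pi(z)\le1)\ge3/4$, then $\E\pi(z)\le3$.

The first claim is Jensen's inequality. So is the second, since $\E\pi(z)\ge\E\pi(\ip zvv)\ge\pi(v)/3$ for unit $v$. For the third, every half-space containing $\{\pi\le1\}$ has measure at least $3/4$, so it contains the centered ball of radius $2/3$. Thus $\pi$ is $\frac32$-Lipschitz, and its mean exceeds its median by at most $\frac32$.

\item[(F2)] (Talagrand; see~\cite[Sec.~8.6]{hdp}.) Suppose $\E e^{\ip w\xi}\le e^{s^2\|w\|^2}$ for all $w$. Then for every norm $\|\cdot\|_*$ and $t\ge1$, we have $\|\xi\|_*\le Cst\,\E\|z\|_*$ with probability at least $1-2e^{-t^2}$.

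\item[(F3)] (Pinelis~\cite{pinelis}.) Consider a martingale in a Euclidean space that starts at zero, has increments of norm at most $s$, and has total conditional second moment at most $s^2$. For $t\ge1$, its final norm is at most $Cst$ with probability at least $1-2e^{-t}$.

\item[(F4)] (Pisier~\cite[Ch.~2]{pisier}.) For every norm $h$ on $\R^n$ and every square-integrable $F:\R^n\to\R^n$, the matrix $M=\E F(z)z^\top$ satisfies $\E h(Mz)^2\le C(\log n)^2\,\E h(F(z))^2$.

\item[(F5)] (E.~Milman~\cite{milman}; Bizeul and Klartag~\cite[Cor.~1.7]{bk}.) If the uniform law on a convex body $\tilde K\subset\R^n$ is centered with identity covariance, then $\E\|z\|_{\tilde K}\le C\log n$ and $\E\max_{x\in\tilde K}\ip zx\le Cn(\log n)^2$. Consequently, for every $K$ there are an interior point $x_*$ and a matrix $S_*\succ0$ with
\[
\E\|S_*z\|_{K-x_*}\le1,\qquad\ell(S_*^{-1})\le\lambda^2n.
\]
Indeed, take the centroid, and the square root of the covariance divided by $C\log n$.
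\end{itemize}

\section{Proof of Lem.~\ref{lem:ml}}
\label{app:ml}

Put $\psi=\min\{\phi,a^2\}$. We can evaluate $\psi(u)$ within $\delta$ by bisection over $s\in[1,a^2]$, testing $u/s$ at fidelity $\delta/(4a^2)$. This takes $O(\log n)$ tests when $\delta\ge n^{-O(1)}$.

After changing $\beta$ and $\sigma$ by constant factors, assume that $\beta=2^{-L}$ and that $N=\sigma^{-2}$ is an integer. In case (b), replace $\zeta$ by zero when $\|\zeta\|>4n$. This changes $g:=\E\psi(u)\zeta$ negligibly. In both cases $\E\ip w\zeta^2\le\|w\|^2$, and hence
\begin{equation}
\label{eq:bessel}
\|\E\xi\zeta\|\le\sup|\xi|\qquad\text{for every bounded scalar random variable }\xi.
\end{equation}

\textbf{Step 1: the estimator.} For $i=1,\dots,N$, draw $(u_i,\zeta_i)$ and an independent depth $L_i\in\{0,\dots,L\}$ with $\Pr(L_i\ge l)=4^{-l}$. Evaluate $\psi(u_i)$ to accuracies $1,2^{-1},\dots,2^{-L_i}$, in this order, obtaining values $v_{il}$. Put $v_{i,-1}=0$, $\xi_{il}=v_{il}-v_{i,l-1}$ and $\chi_{il}=\mathbf 1\{L_i\ge l\}$. Return
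\[
\hat g=\frac1N\sum_{i,l}4^l\chi_{il}\xi_{il}\zeta_i.
\]
Since $N4^{-l}\ge1$, w.o.p.\ $\sum_i\chi_{il}\le\lambda N4^{-l}$ for every $l$. So at most $n^{o(1)}\delta^2/\sigma^2$ tests have fidelity at most $\delta$, and none is finer than $n^{-o(1)}\beta$. This gives the stated load.

\textbf{Step 2: the error.} Condition on any randomness of the adversary. For $l>L_i$, define $v_{il}$ as the value that would result if the evaluations of $u_i$ continued. Then all the $v_{il}$ are functions of $u_i$ and the history $\mathcal H_i$ before sample $i$. They do not depend on $L_i$.

We have $|\xi_{il}|\le3a^22^{-l}$. Put $\mu_{il}=\E[\xi_{il}\zeta_i\mid\mathcal H_i]$. By~\eqref{eq:bessel}, $\|\mu_{il}\|\le3a^22^{-l}$ and $\|\sum_l\mu_{il}-g\|\le\beta$. Write
\[
\hat g-g=\underbrace{\sum_l\frac{4^l}N\sum_i\chi_{il}(\xi_{il}\zeta_i-\mu_{il})}_{e'}
+\sum_l\frac{4^l}N\sum_i(\chi_{il}-4^{-l})\mu_{il}+\frac1N\sum_i\Big(\sum_l\mu_{il}-g\Big).
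\]
The last term has norm at most $\beta$. Each level of the middle term is a martingale with increments at most $3a^22^l\sigma^2\le3a^2\sigma$ and total conditional second moment at most $9a^4\sigma^2$. By (F3), the sum of these two terms has norm at most $Ca^2\lambda^2\beta$ w.o.p.

To bound $e'$, condition on all depths. Level $l$ is then a martingale with at most $\lambda N4^{-l}$ nonzero increments. In case (a), each increment is conditionally subgaussian with parameter $Ca^22^l/N$. The level is therefore subgaussian with parameter $Ca^2\sqrt\lambda\,\sigma$, and we apply (F2) to $h$ and to $\|\cdot\|$. In case (b), each increment has norm at most $Ca^22^ln/N$, and we apply (F3) with $s=Ca^2\sqrt\lambda\,\sigma n$. There are $O(\log n)$ levels, and the extra factor $a$ absorbs all logarithms. \qed

\section{Proofs of Prop.~\ref{prop:prox} and Cor.~\ref{cor:prox}}
\label{app:prox}

The function $\Phi$ is convex and $5$-Lipschitz, and $\Phi_0\le\Phi\le\Phi_0+\theta$. If $e$ is $(s,t)$-small, then
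\begin{equation}
\label{eq:small}
|\ip e{X-X'}|\le s\big(\Phi(X)+\Phi(X')\big)+t\|X-X'\|.
\end{equation}
Since $\Phi_0\le6$ on the unit ball, we also have $\|e\|\le6s+t$. Note that $q\to\infty$ and $\theta\log N\to0$.

\textbf{Step 1: implementing line 6.} Let $\nu$ be supported where $\Phi=O(1)$, and let $1\le R\le n^{1+o(1)}$. We show that $g(\nu)$ can be estimated with $(\theta,\theta/R)$-small error at load $n^{o(1)}(R/n)^2$. When $\rho_j<1$ we use $R=1$, which costs an extra factor of at most $\theta^{-2}=n^{o(1)}$.

Draw $X\sim\nu$ and put $u=x+\kappa Y\omega+\theta z$. Apart from the known operator-norm term, Gaussian integration by parts gives
\[
g(\nu)=\theta^{-1}\big(\E\phi(u)z,\ \kappa\,\E\phi(u)z\omega^\top\big).
\]
For the Gaussian objective, $\|\kappa Y\|_\op=O(a)$, so $\phi(u)$ is $O(a)$-Lipschitz in $(\omega,z)$ with mean $O(1)$. For the chord objective, the same holds in $z$ for each sign $\omega$. Replacing $\phi$ by $\min\{\phi,a^2\}$ therefore causes a negligible error.

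We apply Lem.~\ref{lem:ml} to each component. Take the following parameters, multiplied by a common sufficiently small factor $n^{-o(1)}$:
\[
\begin{array}{l|cc|l}
\text{component}&\beta&\sigma&\text{bound used for }e'\\\hline
\text{vector},\ R\ge\sqrt n&1/R&1/\max\{n,R\}&h(e')\\
\text{vector},\ R<\sqrt n&1/R&1/(R\sqrt n)&\|e'\|\\
\text{matrix}&1/\sqrt n&1/(R\sqrt n)&\|e'\|
\end{array}
\]
The vector rows cover the $Y$-component for chords, because $\omega z$ is standard Gaussian and $\ip{\kappa e'}Y\le2h(e')$ on $\cD$. In the last row, $\kappa(\beta+\sigma n)\le1/n+1/R\le n^{o(1)}/R$. Each row has load $n^{o(1)}(R/n)^2$. From now on we assume that all these estimates succeed.

\textbf{Step 2: the inductive claim.} Put $s_j=\frac12-\frac j{4J}$ and fix a constant $A\ge1$. Suppose that $\Phi(X_0)\le A$ and that $b$ is $(s_j,A/\rho_j)$-small. We claim that the output $(X,\nu)$ of $\textsc{Prox}_j(X_0,b)$ has the following properties, with constants depending only on $A$ and $J$.
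\begin{itemize}
\item[(P1)] $\Phi=O(1)$ at $X$ and on the support of $\nu$, and $\|X-X_0\|=O(\rho_j)$.
\item[(P2)] $\Phi(X')\ge\Phi(X)+\ip{g(\nu)}{X'-X}-O(\theta)$ for all $X'$.
\item[(P3)] $g(\nu)+b+(X-X_0)/\rho_j^2$ is $(O(\theta),O(\theta)/\rho_j)$-small.
\end{itemize}
For $j=0$ we have $\|X-X_0\|=\theta^2\|b\|=O(\theta)$, and the vector in (P3) has norm at most $5=5\theta/\rho_0$. The claim follows from the Lipschitz property.

Now let $j\ge1$, and define
\[
\Psi(X)=\Phi(X)+\ip b{X-X_0}+\frac{\|X-X_0\|^2}{2\rho_j^2},\qquad\mathcal S=\{\Psi\le A+1\}.
\]
By~\eqref{eq:small}, $\Psi(X)\ge\frac12\Phi(X)-\frac A2-At+\frac{t^2}2$, where $t=\|X-X_0\|/\rho_j$. So on $\mathcal S$ we have $\Phi\le A_1$ and $\|X-X_0\|\le A_1\rho_j$, with $A_1$ depending only on $A$.

\textbf{Step 3: the iterates stay in $\mathcal S$.} We prove by induction on $l$ that the $l$-th recursive call satisfies the hypothesis of Step 2 with the constant $A+A_1+1$, and that $X_l\in\mathcal S$. Write
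\[
g_k=g(\nu_k),\qquad\Delta_k=X_k-X_{k-1},\qquad e_k=g_k+b_k+\Delta_k/\rho_{j-1}^2,\qquad\xi_k=\hat e_k-e_k,
\]
with $e_0=\xi_0=0$. For the earlier calls, $e_k$ is $(O(\theta),O(\theta)/\rho_{j-1})$-small by (P3), and $\xi_k$ is $(\theta,\theta/\rho_j)$-small. Since $X_{l-1}\in\mathcal S$, the vector $b_l$ is $(s_j+O(\theta),(A+A_1+1)/\rho_{j-1})$-small. The $l$-th call thus satisfies the hypothesis. By (P1), $\Phi(X_l)=O(1)$ and $\|X_l-X_0\|=O(\rho_j)$.

The definition of $b_k$ gives
\begin{equation}
\label{eq:G}
G_k:=g_k+b+\frac{X_{k-1}-X_0}{\rho_j^2}=-\frac{\Delta_k}{\rho_{j-1}^2}+e_k-e_{k-1}-\xi_{k-1}.
\end{equation}
Fix $0\le i<l$. With sums over $i<k\le l$, we have
\begin{align*}
\sum\ip{\Delta_k}{X_k-X_i}&=\tfrac12\|X_l-X_i\|^2+\tfrac12\sum\|\Delta_k\|^2,\\
\sum\ip{e_k-e_{k-1}}{X_k-X_i}&=\ip{e_l}{X_l-X_i}-\sum\ip{e_{k-1}}{\Delta_k}.
\end{align*}
If $H$ is a difference of two iterates, then~\eqref{eq:small} gives $|\ip{e_k}H|\le O(\theta)+\|H\|^2/(4\rho_{j-1}^2)$ and $|\ip{\xi_k}H|=O(\theta)$. Since $\rho_j^2\ge2\rho_{j-1}^2$, we obtain
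\begin{equation}
\label{eq:window}
\sum_{i<k\le l}\Big[\ip{G_k}{X_k-X_i}+\frac{\|\Delta_k\|^2}{2\rho_j^2}\Big]\le O(\theta)(l-i).
\end{equation}
By (P2), and by expanding the quadratic term of $\Psi$ at $X_{k-1}$, the $k$-th bracket is at least $\Psi(X_k)-\Psi(X_i)-O(\theta)$.

Let $M_i$ be the mean of $\Psi(X_{i+1}),\dots,\Psi(X_l)$. We have shown that $M_i\le\Psi(X_i)+O(\theta)$. For $i\ge1$ this implies $M_i\le M_{i-1}+O(\theta)/(l-i+1)$. Therefore
\[
\Psi(X_l)=M_{l-1}\le\Psi(X_0)+O(\theta\log N)\le A+1,
\]
which closes the induction on $l$.

\textbf{Step 4: the output.} Bars denote averages over $k=1,\dots,N$. Since $\bar X\in\mathcal S$, (P1) holds. By~\eqref{eq:G},
\[
\bar G=-\frac{X_N-X_0}{N\rho_{j-1}^2}+\frac{e_N}N-\frac1N\sum_k\xi_{k-1}.
\]
This vector is $(O(\theta),O(\theta)/\rho_j)$-small, because $N\ge q^2/\theta$. The vector in (P3) equals $\bar G+(X_N-X_0)/(N\rho_j^2)$, so (P3) holds.

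To prove (P2), average the inequalities (P2) of the recursive calls and use convexity. It remains to bound $\frac1N\sum\ip{g_k}{X_k-\bar X}$ from above by $O(\theta)$. We have $\sum(X_k-\bar X)=0$ and $-\ip{X_{k-1}-\bar X}{X_k-\bar X}\le\frac12\|\Delta_k\|^2$. So this quantity is at most
\[
\frac1N\sum_k\Big[\ip{G_k}{X_k-X_0}+\frac{\|\Delta_k\|^2}{2\rho_j^2}\Big]-\ip{\bar G}{\bar X-X_0}\le O(\theta),
\]
by~\eqref{eq:window} and~\eqref{eq:small}. This proves the claim.

\textbf{Step 5: conclusion.} Take $j=J$ and $A=2$, and let $e$ be the vector in (P3). By (P2), $\Psi(X')\ge\Psi(X)+\ip e{X'-X}-O(\theta)$. The minimizer of $\Psi$ lies in $\mathcal S$, so~\eqref{eq:small} gives $\Psi(X)\le\min\Psi+O(\theta)$. Replacing $\Phi$ by $\Phi_0$ adds at most $\theta$, and $O(\theta)\le\eta$.

Line 6 is executed $N^{J-j+1}$ times at level $j$. The total load is at most
\[
n^{o(1)}\sum_{j=1}^J(2q^2/\theta)^{J-j+1}(\rho_j/n)^2\le n^{o(1)}q^2(\rho/n)^2\le n^{2/J+o(1)}(\rho/n)^2.
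\]
This proves Prop.~\ref{prop:prox}. \qed

\begin{proof}[Proof of Cor.~\ref{cor:prox}]
(b) Put $\Lambda=8\lambda Vn$, $\eta=n/(30\Lambda)$, $\rho=R/\sqrt\eta$ and $\kappa=\sqrt{\tau\Lambda}/\rho\le1$. Use the chord objective with $b=(0,-\kappa z/\Lambda)$, which is $(1/4,0)$-small. In terms of $v=\kappa Y$, Prop.~\ref{prop:prox} finds an $\eta$-minimizer of
\[
\Phi_0-\Gamma_z(v)/\Lambda+\|x-x^0\|^2/(2\rho^2).
\]
Let $s=\max_\pm\phi(x\pm v)\le2\Phi_0-1$. Find $\hat s\in[s,s+\eta]$ by bisection, at load $n^{-3+o(1)}$. Then $(x,v)/\hat s$ is a chord, and
\[
\Gamma_z(v)-\Gamma_z(v/\hat s)\le(\hat s-1)h(z)\le\Lambda(\Phi_0-1+\eta).
\]
A competing chord has $\Phi_0=1$ and last term at most $\eta/2$. Hence $\Gamma_z(v/\hat s)\ge\Gamma_z(v')-3\eta\Lambda$, as required.

(a) Use the chord objective with $\kappa=0$, $x^0=0$, $\eta=1/100$, $\rho=20Vn$ and the vector $(b,0)$. Find $\hat s\in[\phi(x),\phi(x)+\eta]$. Then $x/\hat s\in K$ and $\ip b{x/\hat s}\le\ip bx+(\hat s-1)/4$. The same comparison bounds the error by $3\eta$.
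\end{proof}

\section{Proofs of Prop.~\ref{prop:round} and Cor.~\ref{cor:round}}
\label{app:round}

Put $\tau=Vn/(ar)$ and $k=\lceil a^5r\rceil$. Draw independent standard Gaussian vectors $z_0,\dots,z_k$. W.o.p.\ they all satisfy $h(z_i)\le\lambda Vn$.

\textbf{Step 1: exact responses.} Let $y(z)$ be the Euclidean projection of $\tau z$ onto $D$. It maximizes $\Gamma_z$ on $D$. Write $\Gamma^*(z)$ for the maximum, and put $u(z)=y(z)/\tau$. The vector $z-u$ is normal to $D$ at $y$, so $h(z-u)=\tau\ip{z-u}u$. Hence
\begin{equation}
\label{eq:moreau}
h(z-u)+\tfrac\tau2\|u\|^2=\Gamma^*(z)\le h((I-Z)z)+\tfrac\tau2\|Zz\|^2.
\end{equation}
We have $\ell(I-Z)\le\tau r$ and $\E\|Zz\|^4\le3r^2$, so the right side has $L^2$ norm at most $2\tau r$. Gaussian concentration also shows that $\|u\|^2\le\lambda r$ w.o.p.

Let $B=\E uz^\top$ and $\Sigma=\E uu^\top$. By (F4) and~\eqref{eq:moreau},
\begin{equation}
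\label{eq:thin}
\ell(I-B)\le C(\log n)Vn/a.
\end{equation}
The map $u$ is odd, $1$-Lipschitz, and the gradient of a convex function. Its Jacobian thus satisfies $0\preceq\nabla u\preceq I$ almost everywhere, and $B=\E\nabla u$. The Bessel and Poincar\'e inequalities give
\begin{equation}
\label{eq:order}
B^2\preceq\Sigma\preceq\E(\nabla u)^2\preceq B\preceq I.
\end{equation}

Take $x_*$ and $S_*$ from (F5). Let $P$ be the spectral projector of $S_*$ for the eigenvalues at least $a\lambda$. Then $\ell(I-P)\le\ell(S_*^{-1})\|S_*(I-P)\|_\op\le a\lambda^3n$. By~\eqref{eq:order},
\[
\E\|(I-P)u\|^2\le\tr((I-P)B)=\frac{\E\ip{(I-P)z}y}\tau\le\frac{a\lambda^3n}\tau\le\frac{\lambda^3r}{a^5}.
\]
Let $u_i=u(z_i)$ and $\bar\Sigma=\frac1k\sum_{i=1}^ku_iu_i^\top$. W.o.p.,
\begin{equation}
\label{eq:emp}
\tr((I-P)\bar\Sigma)\le C\lambda^3r/a^5,\qquad B^2\preceq\bar\Sigma+I/a^2.
\end{equation}
For the first bound, the square root of the trace is $k^{-1/2}$-Lipschitz in $(z_1,\dots,z_k)$, and $\lambda/k\le16\lambda r/a^5$. For the second, truncate at $\|u\|^2\le\lambda r$, which changes $\Sigma$ negligibly. Matrix Bernstein then gives $\|\bar\Sigma-\Sigma\|_\op\le a^{-2}$, with additional failure probability at most $2n\exp(-a/(C\lambda))$.

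\textbf{Step 2: computing the responses.} We find $v_i\in D$ with $\Gamma_{z_i}(v_i)\ge\Gamma^*(z_i)-n$ for $1\le i\le k$. Put $\varrho=Vn/\sqrt r\le2Vn$ and $R=V^2\varrho$. Note that $8\lambda Vn\tau\le\varrho^2$. In particular, any $v\in D$ with $\Gamma_{z_i}(v)\ge-n$ has $\|v\|\le\varrho$.

If $R>2Vn$, apply Cor.~\ref{cor:prox}(b) to each $z_i$ with center $0$ and radius $R$. This covers all chords.

Suppose now that $R\le2Vn$. Apply the corollary once to $z_0$, with center $0$ and radius $2Vn$, obtaining a chord $(x_0,v_0)$. Then apply it to each $z_i$ with center $x_0$ and radius $2R$. To see that this suffices, take an $R$-net $\mathcal N\subset K$. Sudakov's inequality allows $\log|\mathcal N|\le C(Vn/R)^2=Cn^2/(V\varrho)^2$. For $o\in\mathcal N$, define
\[
\Gamma^o(z)=\max\{\Gamma_z(v):(x,v)\text{ is a chord},\ \|x-o\|\le R,\ \|v\|\le\varrho\}.
\]
This function is $\varrho$-Lipschitz. It deviates from its mean by more than $n/10$ with probability at most $2\exp(-n^2/(200\varrho^2))$. Since $n/\varrho\ge V/2$, w.o.p.\ no such deviation occurs for any $o\in\mathcal N$ and any $0\le i\le k$.

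Choose $o\in\mathcal N$ within $R$ of $x_0$, and choose $o_i\in\mathcal N$ with $\Gamma^{o_i}(z_i)=\Gamma^*(z_i)$. Then
\[
\Gamma^o(z_i)\ge\Gamma^o(z_0)-\tfrac{2n}{10}\ge\Gamma^*(z_0)-\tfrac{3n}{10}\ge\Gamma^{o_i}(z_0)-\tfrac{3n}{10}\ge\Gamma^*(z_i)-\tfrac n2.
\]
So the local searches reach the required accuracy.

In both cases the load is $n^{2/J+o(1)}(1+kR^2/n^2)=n^{2/J+o(1)}$. By strong concavity, $\hat u_i=v_i/\tau$ satisfies
\begin{equation}
\label{eq:uhat}
\|\hat u_i-u_i\|^2\le2n/\tau\le2r/a^6.
\end{equation}

\textbf{Step 3: fitting a Gaussian inside $K$.} Let $\hat\Sigma=\frac1k\sum_i\hat u_i\hat u_i^\top$. Obtain $U$ from $\hat\Sigma^{1/2}$ by lowering all eigenvalues above $1$ to $1$. By Step 1 and~\eqref{eq:uhat},
\[
\|U\|^2\le3\lambda r,\qquad\|(I-P)U\|^2\le\tr((I-P)\hat\Sigma)\le C\lambda^3r/a^5.
\]
Put $\rho=a^3Vn$, and find an $a^{-6}$-minimizer $(x,Q)$ of
\begin{equation}
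\label{eq:fit}
\E\phi(x+aQ\omega)+(\|Q\|_\op-1)_++\frac{\|x\|^2}{2\rho^2}+\frac{\|Q-U\|^2}{6\lambda r}.
\end{equation}
This is Prop.~\ref{prop:prox} for the Gaussian objective, with $X^0=0$, $Y=\rho Q/\sqrt{3\lambda r}$, $\kappa=a\sqrt{3\lambda r}/\rho\le n^{-1/2}$ and $\|b\|\le1/\rho$. Its load is $n^{2/J+o(1)}$.

Compare with the pair $(x_*,PU)$. Since $\|aS_*^{-1}PU\|_\op\le1/\lambda$, (F1) gives $\E\|aPU\omega\|_{K-x_*}\le1/\lambda$. By (F1) and concentration, $x_*+aPU\omega\in K$ w.o.p. As $\phi(x_*+aPU\omega)\le1+3a\|\omega\|$ always, the first term of~\eqref{eq:fit} exceeds $1$ negligibly. The value of~\eqref{eq:fit} at this pair is therefore at most $1+C\lambda^2/a^5$. The first term is always at least $1$, so the computed pair satisfies
\begin{equation}
\label{eq:Q}
\E p(x+aQ\omega)\le2,\qquad\|Q\|_\op\le2,\qquad\|Q-U\|^2\le C\lambda^3r/a^5.
\end{equation}

\textbf{Step 4: the new position.} Define
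\[
S=(I+a^2QQ^\top)^{1/2},\qquad x'=x/12,\qquad K'=36S^{-1}(K-x').
\]
By~\eqref{eq:Q}, $p(x)\le2$, so $x'\in K/2$. The vector $Sz$ has the law of $z+aQ\omega$, so $\E p(x+Sz)\le3$. Hence $x'+Sz/12\in K$ with probability at least $3/4$, and (F1) gives $\E\|z\|_{K'}\le1$.

The norm associated with $K'$ is $\ell'(M)=36\,\ell(S^{-1}M)$. Since $S\succeq I$, we have $\ell'(I)\le36Vn\le\lambda Vn$.

\textbf{Step 5: the new matrix $Z$.} Below, $E_1,E_2,E_3$ are positive semidefinite matrices with trace at most $C\lambda^3r/a^5\le r/a^4$. By~\eqref{eq:emp} and~\eqref{eq:uhat}, $B^2\preceq2\hat\Sigma+I/a^2+E_1$. Let $\Pi$ be the spectral projector of $\hat\Sigma$ for the eigenvalues above $1$. Using $B^2\preceq I$ and then~\eqref{eq:Q}, we get
\[
B^2\preceq2\Pi+2(I-\Pi)B^2(I-\Pi)\preceq4U^2+2I/a^2+E_2\preceq8S^2/a^2+E_3.
\]
Thus $M=BS^{-1}$ satisfies $M^\top M\preceq8I/a^2+S^{-1}E_3S^{-1}$. By monotonicity of eigenvalues, its singular values $\sigma_i$ obey $\sum_i(\sigma_i^2-8/a^2)_+\le r/a^4$. Clipping them at $3/a$ gives
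\[
M=M_1+M_2,\qquad\|M_1\|_\op\le3/a,\qquad\|M_2\|^2\le r/a^4.
\]
Set $Z'=SM_2$. Since $\|S\|_\op^2\le5a^2$, we have $\|Z'\|^2\le r/a$. Finally, $S^{-1}(I-Z')=(I-B)S^{-1}+M_1$. By~\eqref{eq:thin},
\[
\ell'(I-Z')\le36\big(\ell(I-B)+3\ell(I)/a\big)\le\lambda Vn/a.
\]
So $K'$ is $(\lambda V,r/a)$-rounded. \qed

\begin{proof}[Proof of Cor.~\ref{cor:round}]
The body is $(a^7,n)$-rounded, with $Z=I$. Apply Prop.~\ref{prop:round} until $r<1/4$. This takes $t=O((\log n)^{1/3})$ rounds, and $\lambda^t=o(a)$. At the end $\|Z\|_\op\le1/2$, so
\[
\ell(I)\le\ell(I-Z)\,\|(I-Z)^{-1}\|_\op\le2\lambda^ta^6n\le a^7n/4.
\]
It remains to implement tests for the new bodies. Linear maps do not affect fidelity. If $x'\in K/2$, then
\[
(1-\delta)K+\delta x'\subset(1-\delta/2)K,\qquad(1+\delta/2)K+\delta x'\subset(1+\delta)K.
\]
A test of fidelity $\delta/2$ for $K$ therefore gives one of fidelity $\delta$ for $K-x'$. Over all rounds, the load grows by at most $16^t=n^{o(1)}$.
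\end{proof}

\section{Proof of Thm.~\ref{thm:upper}}
\label{app:upper}

Let $K_t=\{(x,s):x\in\Ball,\ f(x)\le s\le t\}$. A stage starts with numbers $t$ and $\Delta$, a point $m=(x_m,s_m)$ and a matrix $S$ such that
\begin{equation}
\label{eq:inv}
\Delta/2\le t-f^*\le\Delta,\qquad s_m-f(x_m)\ge\Delta/8,\qquad S^{-1}(K_t-m)\text{ is }a^7\text{-rounded}.
\end{equation}
Initially take $t=\Delta=2$, $m=(0,3/2)$ and $S=I/(2\sqrt n)$. Then~\eqref{eq:inv} follows from $\Ball\times[1,2]\subset K_2\subset\Ball\times[0,2]$.

\textbf{Step 1: a test costs one query.} To test $(x,s)$ at fidelity $\delta$, reject it unless $x\in\Ball$ and $s\le t$. Otherwise query $x$ at absolute fidelity $\delta\Delta/16$ or relative fidelity $\delta/16$, and accept if $\hat f\le s$.

If $f(x)-f^*>2\Delta$, the point is correctly rejected. Otherwise the error is at most $\delta\Delta/8$ in both models. The function $s-f(x)$ is concave, so it is at least $\delta\Delta/8$ on $m+(1-\delta)(K_t-m)$. These points are therefore accepted. Conversely, an accepted point $w$ has $s-f(x)\ge-\delta\Delta/8$, so $(w+\delta m)/(1+\delta)\in K_t$. This is a valid test.

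\textbf{Step 2: one stage.} Apply Cor.~\ref{cor:prox}(a) to the objective $s/(4\Delta)$, whose range on $K_t$ has length at most $1/4$. It returns $(\hat x,\hat s)\in K_t$ with $\hat s\le f^*+\Delta/8$. If $\Delta\le8\varepsilon$, output $\hat x$.

Otherwise use Cor.~\ref{cor:round} to find $m'$ and $S'$ such that $S'^{-1}(K_t-m')$ is $(a^7/4)$-rounded. The number $G=t-\hat s$ lies in $[3\Delta/8,\Delta]$, and we abort if it does not. Put $o=(\hat x,\hat s+G/4)\in K_t$ and
\[
t_+=\hat s+G/2,\qquad\Delta_+=G/2+\Delta/8,\qquad m_+=\tfrac34o+\tfrac14m',\qquad S_+=S'/4.
\]
We have $G/2\le t_+-f^*\le\Delta_+\le G$. The value of $s-f(x)$ at $m_+$ is at least $3G/16\ge\Delta_+/8$. Finally,
\[
\tfrac34o+\tfrac14K_t\subset K_{t_+}\subset K_t.
\]
The first inclusion preserves $\E p(z)\le1$. The second shows that $\ell(I)$ grows by a factor of at most $4$. Thus~\eqref{eq:inv} holds for the next stage.

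\textbf{Step 3: counting.} Since $5\Delta/16\le\Delta_+\le5\Delta/8$, the scales have the stated properties. There are $O(\log(1/\varepsilon))=O(d)$ stages, so all of them succeed w.o.p. Each has load $n^{2/J+o(1)}$. This holds for every fixed $J$. Letting $J\to\infty$ sufficiently slowly makes the load $d^{o(1)}$. \qed

\section{Proof of Thm.~\ref{thm:lower}}
\label{app:lower}

Set
\[
m=\Big\lfloor\Big(\frac{d\delta}{2\log d}\Big)^2\Big\rfloor,\qquad\eta=\frac{\sqrt m\log d}d,\qquad b=\frac{20m}d,\qquad F=\frac{C_0m^{3/2}}d,\qquad\beta=\frac1{10d^2},
\]
where $C_0\ge1$ is an absolute constant chosen below. Then $(\log d)^2\le m\le d/100$, $2\eta\le\delta$ and $\eta\le b\le1/5$.

Let $\cU$ be a uniformly random $m$-dimensional subspace with orthogonal projector $P$. Let $v$ be a uniform unit vector in $\cU$. The function
\[
f(x)=\tfrac12\dist(x,\cU)+\beta(1-\ip vx)
\]
is convex and $1$-Lipschitz, takes values in $[0,1]$, and has $f^*=f(v)=0$. The oracle below depends only on $(\cU,v)$ and the queries. By averaging, it suffices to treat deterministic algorithms. We regard the output as one more query, of fidelity $1$.

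\textbf{Step 1: the adversary.} The adversary keeps a $P$-invariant subspace $\cV$ and a symmetric matrix $A$, both initially zero. After $i$ \emph{reveals}, $\dim\cV=2i$ and $\dim(\cV\cap\cU)=i$. For a unit vector $w\perp\cV$, it predicts $\|Pw\|^2$ by
\[
\pi(w)=(m-i)/d+w^\top Aw.
\]
To \emph{process} $w$, it takes the first applicable action:
\begin{enumerate}
\item \emph{Reveal.} If $\|Pw\|^2>b$, add $w$ and $Pw$ to $\cV$.
\item \emph{Correct.} If $|\|Pw\|^2-\pi(w)|>\eta$, add $\pm\eta ww^\top$ to $A$, with the sign of $\|Pw\|^2-\pi(w)$.
\item \emph{Accept} $w$.
\end{enumerate}
Let $A^\perp$ be the compression of $A$ to $\cV^\perp$. On a query $x$, the adversary repeats the following. If $\|A^\perp\|_\op>2b$, it processes a unit eigenvector of $A^\perp$ with largest absolute eigenvalue, chosen by a fixed rule. Otherwise it writes $x=x_\cV+x'$ with $x_\cV\in\cV$ and $x'\perp\cV$. It stops if $x'=0$. If not, it processes $w=x'/\|x'\|$, and stops if $w$ is accepted.

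An eigenvector of the above kind is never accepted, and a correction along it moves its eigenvalue towards zero. Consequently $\|A^\perp\|_\op\le3b$ at all times.

Let $L$ count the corrections. The adversary \emph{gives up} as soon as there are $H=\lceil m/100\rceil$ reveals or $L\eta^2+\|A\|^2\ge F^2$. After that it answers exactly. Thus always
\begin{equation}
\label{eq:budget}
\|A\|\le2F,\qquad L\le C_0^2m^2/(\log d)^2+1.
\end{equation}

\textbf{Step 2: the answers.} When the loop stops, $P$-invariance gives
\[
\dist(x,\cU)^2=\|(I-P)x_\cV\|^2+\|x'\|^2(1-\|Pw\|^2)\ge\tfrac45\|x'\|^2.
\]
The adversary evaluates $f$ by this formula with two changes. It replaces $\ip vx$ by $\ip v{x_\cV}$. It replaces $\|Pw\|^2$ by $\pi(w)$ if the fidelity is at least $\delta$, and by the nearest multiple of $\beta$ otherwise. The relative error is at most $\frac54\eta+3\beta\le\delta$ in the first case, and at most $\frac54\beta+3\beta\le d^{-2}$ in the second. So the oracle is admissible.

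If the adversary never gives up, the output satisfies
\[
f(\hat x)\ge0.4\|\hat x'\|+\beta(1-\|v_\cV\|-\|\hat x'\|)\ge\beta(1-\|v_\cV\|),
\]
where $v_\cV$ is the projection of $v$ onto $\cV$. Let $w_i$ be the $i$-th revealed vector, and put $u_i=Pw_i/\|Pw_i\|$. The $u_i$ are orthonormal and span $\cV\cap\cU$. Given $\cU$, the run up to giving up depends on $v$ only through the numbers $\ip v{u_i}$. By rotation invariance, $\E\|v_\cV\|^2\le H/m$. With probability at least $0.95$ we therefore have $\|v_\cV\|\le1/2$. Since $\beta/2>\varepsilon$, it remains to show that the adversary gives up with probability $o(1)$.

\textbf{Step 3: fixing a record.} Consider the run until it ends or the adversary gives up. Its \emph{record} lists, in order, the query index, type and sign of every reveal and correction. It also lists the rounded numbers used for the queries finer than $\delta$, of which there are $O(m^2/(\log d)^3)$. Each entry takes $O(\log d)$ bits. By~\eqref{eq:budget}, there are $e^{o(m^2)}$ possible records.

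Fix a record, and simulate the interaction with all decisions and rounded numbers read from it. Stop before any action that is undefined or would violate $\|A^\perp\|_\op\le3b$ or $\|A\|\le2F$. When the simulation ends, freeze $A$ and reveal further vectors by a fixed rule until there are $m$ reveals. Then $P=\sum_{i=1}^mu_iu_i^\top$ almost surely. If the true run has this record, the simulation reproduces it.

The simulation accesses $(\cU,v)$ only through $Pw_i$ and $\ip v{u_i}$. Condition on the first $i-1$ reveals. They determine $w_i$ and the matrix $A_i$ held at the $i$-th reveal, while $\cU\cap\cV^\perp$ remains uniform in $\cV^\perp$. Thus
\[
u_i=\sqrt{t_i}\,w_i+\sqrt{1-t_i}\,y_i.
\]
Here $y_i$ is uniform on the unit sphere of $\mathcal W_i=\cV^\perp\cap w_i^\perp$, which has dimension $d_i=d-2i+1\ge0.98d$. The variable $t_i=\|Pw_i\|^2$ has the law of the squared norm of $m-i+1$ coordinates of a uniform unit vector in $\R^{d_i+1}$. Comparison with a chi-square variable by Jensen's inequality gives
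\begin{equation}
\label{eq:beta}
\E[e^{d_it_i/4}\mid\text{earlier reveals}]\le2^{m/2}.
\end{equation}

\textbf{Step 4: too many reveals.} By~\eqref{eq:beta}, the conditional probability of $t_i>b$ is at most $e^{-4m}$. In the true run every reveal has $t_i>b$. So a fixed record with $H$ reveals is the true record with probability at most $e^{-4mH}\le e^{-m^2/25}$.

\textbf{Step 5: too many corrections.} Consider a correction of the true run, at $w$ and with sign $\sigma$, made after $j$ reveals. Since $w\perp u_1,\dots,u_j$,
\[
\sigma\eta\sum_{i>j}\Big(\ip w{u_i}^2-\frac1d\Big)\ge\eta^2+\sigma\eta\,w^\top Aw=\frac{\eta^2}2+\frac{\|A+\sigma\eta ww^\top\|^2-\|A\|^2}2.
\]
Sum over all corrections. If the fixed record is the true one and ends with $L\eta^2+\|A\|^2\ge F^2$, then
\begin{equation}
\label{eq:gain}
\sum_{i=1}^m\xi_i\ge\frac{F^2}2,\qquad\text{where }\xi_i:=u_i^\top A_iu_i-\frac{\tr A_i}d.
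\end{equation}

We bound the probability of~\eqref{eq:gain} in the simulation. Let $A_i'$ be the compression of $A_i$ to $\mathcal W_i$. The numbers $w_j^\top Aw_j$ and $y_j^\top Ay_j$ have absolute value at most $3b$ at the $j$-th reveal, and they never change afterwards. Hence $|\tr A_i-\tr A_i'|\le6bm$. Also $|\tr A_i'|\le3bd_i$.

Let $g_i$ be the projection of $A_iw_i/(3b)$ onto $\mathcal W_i$, so that $\|g_i\|\le1$. Expanding $u_i$ gives
\[
\xi_i\le\Big(y_i^\top A_i'y_i-\frac{\tr A_i'}{d_i}\Big)+9b\,t_i+3b\ip{g_i}{y_i}^2+\frac{12bm}d.
\]
The Hanson--Wright inequality passes from Gaussian vectors to the sphere by Jensen's inequality. It shows that the bracket exceeds $C(F\sqrt s+bs)/d$ with conditional probability at most $e^{-s}$. Similarly, $t_i$ and $\ip{g_i}{y_i}^2$ each exceed $C(m+s)/d$ with conditional probability at most $e^{-s}$. Since $F\sqrt s\le C_0m(m+s)/d$, there is an absolute constant $C_1$, independent of $C_0$, such that
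\[
\Pr\Big(\xi_i>C_1C_0\frac m{d^2}(m+s)\ \Big|\ \text{earlier reveals}\Big)\le e^{-s}\qquad\text{for all }s\ge0.
\]
A sum of $m$ nonnegative variables with conditional tails $e^{-s}$ exceeds $4m^2$ with probability at most $2^me^{-2m^2}\le e^{-m^2}$. Outside an event of this probability, $\sum_i\xi_i\le5C_1C_0m^3/d^2$. This contradicts~\eqref{eq:gain} once $C_0>10C_1$.

Each record that ends by giving up is therefore the true record with probability at most $e^{-m^2/25}$. A union bound over the $e^{o(m^2)}$ records completes the proof. \qed

\section{Proofs of Prop.~\ref{prop:rl} and Thm.~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Prop.~\ref{prop:rl}]
For a uniform unit vector $v$, let $w_v(x)=\max\{\ip yx:\|y\|\le1,\ \ip yv\le\rho\}$. Put
\[
f_v(x)=\frac\varepsilon\rho\max\{w_v(x),\,3\rho-2\rho\ip vx\},\qquad f_0(x)=\frac\varepsilon\rho\max\{\|x\|,3\rho\}.
\]
Both functions are convex and $1$-Lipschitz, with values in $[0,\varepsilon/\rho]$. Also $f_v^*=f_v(v)=\varepsilon$.

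On the set $G_v=\{x:|\ip vx|\le\rho\|x\|\}$ we have $w_v(x)=\|x\|$. There $f_v=f_0$ when $\|x\|\ge5\rho$, and $|f_v-f_0|\le10\varepsilon\rho^2$ otherwise. In particular $f_v-f_v^*>\varepsilon$ on $G_v$.

The oracle answers $f_0(x)$ whenever this is admissible, and $f_v(x)$ otherwise. The answer $f_0(x)$ is admissible for every permitted query in $G_v$. In case (a), it is also admissible for every query of fidelity at least $\varepsilon/\rho$. Run the algorithm on the answers $f_0$, so that its queries are independent of $v$. The output and each of the at most $d^\alpha$ relevant queries lie outside $G_v$ with probability at most $2e^{-d\rho^2/2}=2d^{-\alpha-1}$. So with probability $1-o(1)$, this run is the true run and it fails.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
\textbf{Upper bounds.} Let $T_c=\max_{1/d\le\delta\le1/\sqrt d}(d\delta)^4c(\delta)$. In the units of Thm.~\ref{thm:upper}, no fidelity is below $d^{-1-o(1)}$, since the permitted number of such queries is less than one. For $\delta\ge d^{-1/2}$, we have $\sfN(\delta)c(\delta)\le d^2c(d^{-1/2})\le T_c$. For $d^{-1-o(1)}\le\delta\le1/d$, we have $\sfN(\delta)c(\delta)\le d^{o(1)}c(1/d)$. Summing over dyadic ranges, one stage costs at most $d^{o(1)}T_c$ under relative noise. This gives the upper bound in (ii).

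For $c(\delta)=\delta^{-\gamma}$, we have $T_c=d^{\max\{\gamma,2+\gamma/2\}}$. Under absolute noise, stage $i$ costs at most $d^{o(1)}T_c\Delta_i^{-\gamma}$. Since $\sum_i\Delta_i^{-\gamma}=O(\varepsilon^{-\gamma})$, the upper bounds in (i) follow.

\textbf{Lower bound in (i).} Use Prop.~\ref{prop:rl}(a) with exponent $2\gamma$. A budget below $(10\varepsilon\rho^2)^{-\gamma}$ allows no query finer than $10\varepsilon\rho^2$. It allows at most $\rho^{-3\gamma}\le d^{2\gamma}$ queries finer than $\varepsilon/\rho$. Hence $T^{\rm abs}\ge(10\varepsilon\rho^2)^{-\gamma}$, even against oblivious oracles.

\textbf{Lower bound in (ii).} A budget below $T_c$ allows at most $T_c/c(1)\le d^{\alpha+2}$ queries. It allows none finer than $d^{-2}$, because $c(d^{-2})\ge d^4\delta^2c(\delta)\ge(d\delta)^4c(\delta)$ for $1/d\le\delta\le1$. Let $\delta$ attain the maximum in $T_c$. If $\delta\ge3(\log d)^2/d$, Thm.~\ref{thm:lower} gives $T^{\rm rel}\ge T_c/(\log d)^7$. Otherwise Prop.~\ref{prop:rl}(b) gives $T^{\rm rel}\ge c(10\rho^2)\ge d^{-o(1)}T_c$.

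Finally, consider a successful algorithm with one prescribed fidelity $\delta_0$ and budget below $d^{2+\gamma}$. Prop.~\ref{prop:rl}(b) shows that it must make a query and that $\delta_0=O((\log d)/d)$. Since $\gamma\ge2$, the budget forces $\delta_0\ge d^{-2}$. Thm.~\ref{thm:lower} with $\delta=d^{-1/2}$ then requires $d^{2-o(1)}$ queries, which cost $d^{2+\gamma-o(1)}$.
\end{proof}

\end{document}
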